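# Finite Gain Adaptive Control for a Regular Set of Linear Systems of Unknown Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a single output feedback controller can give finite $l_2$-gain for every member of an infinite set of stabilizable, strictly causal, discrete time linear plants. The gain may depend on the plant. The answer is a maximum principle: the gap between two transfer functions of the set on a circle $|z|=r>1$ must bound their gap outside that circle, with a factor that depends on only one of them. Necessity is proved for all sets. Sufficiency is proved under a regularity assumption on the coprime factors, which requires neither compactness nor known order. It holds for every set of bounded order, also after adding stable dynamics of bounded norm and arbitrary order. As a consequence, bounds on the order and the poles are sufficient prior knowledge for single-input single-output minimum phase plants, but not for general ones. Another consequence is finite gain for an unstable first order plant with unknown input sign and no bound on the input delay.

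**Keywords:** adaptive control, robustness, gap metric

## 1. Introduction

How much must be known about a linear plant in order to control it? For stabilization alone, Nussbaum (1983) and Mårtensson (1985) showed that very little is needed. Robustness is another matter, as the examples of Rohrs et al. (1985) made clear. A finite $l_2$-gain of the closed loop, adaptation included, gives robustness through the small gain theorem. Cusumano and Poolla (1988) obtained finite gain by switching among finitely many controllers. Later existence results typically rest on finite coverings or compactness; see Anderson et al. (2000), Miller (2017) and, for stabilization, Shakouri et al. (2026). Without such assumptions there are nonlinear gain bounds (French et al., 2006) and first order examples and counterexamples (Megretski and Rantzer, 2003; Vinnicombe, 2004). In particular, finite gain is impossible for $x_{t+1}=ax_t+u_t+w_t$ with arbitrary real $a$, even if the gain may depend on $a$ (Chen et al., 2021, Theorem 13).

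Rantzer (2021) formulated gain minimization as a dynamic game and gave a sufficient condition for a finite set of models. The condition compares models in pairs, and asks that the cost of using the wrong controller be covered by the information gained. The approach has been extended to output feedback (Kjellqvist and Rantzer, 2024) and to some norm bounded sets (Rantzer, 2026). It leaves open which infinite sets admit finite gain at all.

We show that a pairwise comparison of instability and information settles this question for regular sets, defined in section 3. These include every set of stabilizable state space models of a given dimension, as well as many sets of unbounded order. The main difficulty is that infinitely many models must be tested, some with arbitrarily large transients, while the gain for each fixed model stays finite.

Sections 2 and 3 give notation and problem formulation. Section 4 reduces the problem, for arbitrary sets, to open loop steering without disturbances. Section 5 presents consequences of the main result for plants with one input and one output, and section 6 states and proves it in general. Three technical proofs are collected in an appendix.

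## 2. Notation

A sequence $\xi_0,\xi_1,\ldots$ is identified with the series $\sum_t\xi_t\lambda^t$, where $\lambda=1/z$ is the delay. Euclidean and spectral norms are written $|\cdot|$. We put $\|\xi\|_t^2=\sum_{\tau\le t}|\xi_\tau|^2$ and write $\|\xi\|$ for the full $l_2$-norm.

The set $\mathcal A$ consists of the functions with real Taylor coefficients that are analytic for $|\lambda|<1$ and continuous for $|\lambda|\le1$. A matrix $H$ over $\mathcal A$ acts causally on sequences, and $\|H\xi\|_t\le\|H\|\,\|\xi\|_t$ with $\|H\|=\max_{|\lambda|\le1}|H(\lambda)|$. The matrix with $G$ stacked above $C$ is written $[G;C]$. The smallest singular value is $\sigma_{\min}$.

## 3. Finite Gain Adaptive Control

Let $\xi_t=(y_t,u_t)\in\mathbb R^p\times\mathbb R^m$. A *plant* is an equation
$$G\xi=w,\qquad G=[\,G^y\;\;G^u\,]\in\mathcal A^{p\times(p+m)},$$
with $G^y(0)$ invertible and $G^u(0)=0$. Its transfer function is $P(z)=-G^y(1/z)^{-1}G^u(1/z)$. The sequence $w$ accounts for initial conditions, input disturbances and measurement noise.

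All plants are assumed stabilizable. This means that for each $G$ we can fix a linear controller $C\xi=0$, with $C\in\mathcal A^{m\times(p+m)}$, such that $[G;C]$ is invertible for $|\lambda|\le1$. We scale so that $\|G\|,\|C\|\le1$ and put $g=\max\{1,\|[G;C]^{-1}\|\}$. For a plant $G'$ we write $C'$, $g'$ and $P'$. Since $[G;C](0)$ is block triangular, every sequence satisfies
$$|y_t|\le g\,(\|G\xi\|_t+\|\xi\|_{t-1}).\tag{1}$$

Let $\mathcal M$ be a non-empty set of plants with common $p$ and $m$. A control law $u_t=\mu_t(y_0,\ldots,y_t)$ has *finite gain on* $\mathcal M$ if for every $G\in\mathcal M$ there is $\gamma(G)<\infty$ such that the closed loop satisfies
$$\|\xi\|_t\le\gamma(G)\,\|G\xi\|_t\qquad\text{for all }t\text{ and all }w.\tag{2}$$
Any sequence generated by $\mu$ is a closed loop trajectory of every plant, for a suitable $w$. Hence (2) holds for all $G\in\mathcal M$, whichever plant produced $\xi$.

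The state feedback setting of Rantzer (2021) is, up to scaling, $G=[\,I-\lambda A\;\;\,-\lambda B\,]$. There, (2) gives finite cost in the game with a model dependent $\gamma$.

For $r\ge1$, define
$$d_r(G,G')=\max\big\{\operatorname{dist}(\eta,\ker G(\lambda)):\ |\lambda|=1/r,\ G'(\lambda)\eta=0,\ |\eta|=1\big\},$$
where $\eta$ is complex. This is the pointwise gap used by Vinnicombe (1993), maximized over the circle $|z|=r$. It measures how well signals growing like $r^t$ can tell the plants apart. For $|\lambda|\le1$,
$$|G(\lambda)\eta|\le\operatorname{dist}(\eta,\ker G(\lambda))\le g\,|G(\lambda)\eta|.\tag{3}$$

Let $\rho(G',C)$ be the largest value of $1/|\lambda|$ among the zeros of $\det[G';C]$ in $|\lambda|<1$, or $1$ if there are none. This is the rate of instability when the controller for $G$ is applied to $G'$. At such a zero there is a unit vector with $G'\eta=0$ and $C\eta=0$, so
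$$d_{\rho}(G,G')\ge1/g\qquad\text{if }\rho=\rho(G',C)>1.\tag{4}$$

Multiplying a plant from the left by a matrix invertible over $\mathcal A$ changes neither $d_r$, nor $\rho$, nor the finiteness of the gain. The following definition may therefore be applied to any choice of representations with $\|G\|\le1$.

**Definition.** The set $\mathcal M$ is *regular* if there is $\alpha>0$ such that, for every $G\in\mathcal M$ and every integer $h\ge1$, some $r$ with $\alpha/h\le\log r\le1/h$ satisfies
$$\sigma_{\min}(G(\lambda))\ge\alpha\qquad\text{for }|\lambda|=1/r.$$

The circles may depend on the plant. Between them, unstable poles and zeros may come arbitrarily close to cancellation.

**Proposition 1.** *The following sets are regular for all $n$ and $\beta$:*

*(a) all plants with $g\le\beta$;*

*(b) all plants $P_0+\Delta$, where $P_0$ is strictly proper of McMillan degree at most $n$, and $\Delta$ is a strictly causal matrix over $\mathcal A$ with $\|\Delta\|\le\beta$.*

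The proof is in the appendix.

## 4. Reduction to Open Loop Steering

A *motion* of $G'$ is a sequence with $G'\xi=0$. Motions form a linear space that is invariant under delay, and each motion is determined by its input. A *continuation* of a motion given on $[0,t_0]$ is a motion that agrees with it there. Regularity is not needed in this section.

**Theorem 2.** *A control law with finite gain on $\mathcal M$ exists if and only if there is a function $\Gamma:\mathcal M\to[1,\infty)$ such that, for every $G'\in\mathcal M$, every motion of $G'$ on an interval $[0,t_0]$ has a continuation with*
$$\|\xi\|_t\le\Gamma(G)\,\big(\|\xi\|_{t_0}+\|G\xi\|_t\big)\qquad\text{for all }G\in\mathcal M\text{ and all }t.\tag{5}$$

For $G=G'$, (5) says that the motion is brought to rest. For the other plants, it says that signals may grow only as evidence against them accumulates.

*Proof.* Suppose that $\mu$ satisfies (2). Let $\xi^-$ be the given motion, extended by zero. Start $\mu$ at time $t_0+1$ on the plant $G'$ with disturbance $-G'\xi^-$, and call the result $\xi^+$. Then $\xi=\xi^-+\xi^+$ is a continuation, and $\|\xi^+\|_t\le\gamma(G)(\|G\xi\|_t+\|\xi^-\|)$. This gives (5) with $\Gamma=1+\gamma$.

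Conversely, assume (5). As in Cusumano and Poolla (1988), the controller tries one model at a time until the data contradict it. Let $G_1,G_2,\ldots$ be the schedule given by Lemma 7 in the appendix for $K=1$ and $\Lambda(G)=9g\Gamma(G)$. Put $\tau_0=-1$.

Trial $k$ starts after time $\tau=\tau_{k-1}$. Put $G'=G_k$, $E=\|\xi\|_\tau$ and
$$\tilde\xi=[G';C']^{-1}[G'\xi;0].$$
Both $(G'\xi)_t$ and $\tilde\xi_t$ are known once $y_t$ has been measured, and $\xi-\tilde\xi$ is a motion of $G'$. Let $\hat\xi$ be a continuation of its restriction to $[0,\tau]$ that satisfies (5). At each time $t>\tau$, act as follows.

- If $g'\|G'\xi\|_t<E$, apply $u_t=\hat u_t+\tilde u_t$.
- Otherwise apply $u_t=0$ and end the trial with $\tau_k=t$.

As long as the first case applies, the motions $\xi-\tilde\xi$ and $\hat\xi$ have the same input, so $\xi=\hat\xi+\tilde\xi$. Moreover $\|\tilde\xi\|_t<E$ and $\|\hat\xi\|_\tau\le2E$. Hence, for every $G\in\mathcal M$,
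$$\|\xi\|_t\le E+\Gamma(G)(3E+\|G\xi\|_t)\le4\Gamma(G)(E+\|G\xi\|_t).$$
By (1), the same bound holds at $t=\tau_k$ with $\Lambda(G)$ in place of $4\Gamma(G)$. When the trial ends, we also have $E\le g'\|G'\xi\|_{\tau_k}$. Lemma 7 with $b_t=\|\xi\|_t$ and $b_{\tau_0}=0$ now gives (2). $\Box$

## 5. Systems with one input and one output

For $p=m=1$, the gap is the chordal distance
$$d_r(G,G')=\max_{|z|=r}\frac{|P(z)-P'(z)|}{\sqrt{1+|P(z)|^2}\,\sqrt{1+|P'(z)|^2}}.$$
Theorem 4 below says that a regular set admits finite gain exactly when, for each $G$, a sufficiently small $d_r(G,G')$ forces $\rho(G',C)\le r$. This gives the following.

**Theorem 3.** *Let $\mathcal M$ be a set of rational plants with $p=m=1$ and all poles in a common disc $|z|\le\rho_0$. A control law with finite gain on $\mathcal M$ exists in each of the following cases:*

*(a) $\mathcal M$ is regular, the relative degrees are bounded, and no plant has a zero in $1\le|z|<\infty$. This includes all such minimum phase plants of order at most $n$.*

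*(b) All plants have order exactly $n$.*

*Proof.* In both cases $\mathcal M$ is regular, by assumption or by Proposition 1. Fix $G$, put $\epsilon=1/(10g)$ and choose $R>\max\{1,\rho_0\}$ with $|P|\le\epsilon$ for $|z|\ge R$.

Suppose that $d_r<\epsilon$ for some $r\ge R$. Then $|P'|\le3\epsilon$ on $|z|=r$, and by the maximum principle also outside. Hence $d_s\le4\epsilon<1/g$ for $s\ge r$, and (4) gives $\rho(G',C)\le r$. It remains to consider $1<r\le R$.

In case (a), let $\nu$ bound the relative degrees. The function $1/P$ is bounded on $1\le|z|\le R$, so a small $d_r$ makes $1/P'-1/P$ small on $|z|=r$. The function $z^{-\nu}(1/P'-1/P)$ is analytic for $r\le|z|\le\infty$. If $d_r$ is small enough, it follows that $d_s<\epsilon$ for all $s\in[r,R]$. The previous paragraph gives $\rho(G',C)\le R$, and then (4) gives $\rho(G',C)\le r$.

In case (b), write $P=b/a$ with coprime polynomials. Suppose that $d_{r_j}(G,G_j)\to0$ with $1<r_j\le R$. Write $P_j=b_j/a_j$ with a joint coefficient vector of unit length. Every limit point satisfies $a_\infty b=b_\infty a$. Since $\deg a=n\ge\deg a_\infty$, it is a non-zero multiple of $(a,b)$. Hence $C$ stabilizes $G_j$ for large $j$. $\Box$

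**Example 1.** An upper bound on the order cannot replace the exact order in (b). Let $P'=P+\epsilon/(z-a)$, where $a>1$ is not a pole of $P$. Then $d_a\ge(1+P(a)^2)^{-1/2}$, while $d_r\le|\epsilon|/(a-r)$ for $1<r<a$. Letting $\epsilon\to0$ violates condition (ii) of Theorem 4.

Thus, for $\rho_0>1$, consider any controller that maps $l_2$ disturbances to $l_2$ trajectories for all plants of order at most $n$ with poles in $|z|\le\rho_0$. By Remark 2 below, it has infinite gain for *every* such plant of order less than $n$.

The known obstruction from unbounded poles has the same form. For $P=1/z$ and $P'=1/(z-a)$ with $a\to\infty$, we have $d_a\ge1/\sqrt2$ but $d_{\sqrt a}\to0$.

**Example 2.** Consider the plants
$$y_{t+1}=2y_t+b\,u_{t-N}+w_t,\qquad 0<|b|\le1,\quad N=0,1,2,\ldots$$
The sign is unknown, the input gain has no lower bound and the order is unbounded. The representation $G=[\,1-2\lambda\;\;\,-b\lambda^{N+1}\,]/4$ satisfies $|G|\ge1/20$ for $e^{-1/2}\le|\lambda|\le1$, so the set is regular.

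The poles are bounded, so as in the proof above it suffices to consider $r\le R$. There, $d_r$ is at least a constant times
$$\max_{|z|=r}\big|(z-2)(bz^{-N}-b'z^{-N'})\big|.$$
By Cauchy's estimate, this is at least $|b|R^{-N}$ if $N'\ne N$, and at least $|b-b'|R^{-N}$ if $N'=N$. A small $d_r$ therefore forces $N'=N$ and $b'$ close to $b$, in which case $C$ stabilizes $G'$. Hence one controller has finite gain for all these plants.

## 6. The maximum principle in the general case

**Theorem 4.** *For a regular set $\mathcal M$, the following are equivalent.*

*(i) There is a control law with finite gain on $\mathcal M$.*

*(ii) For every $G\in\mathcal M$ there is $\kappa<\infty$ such that*
$$d_s(G,G')\le\kappa\,d_r(G,G')\qquad\text{for all }G'\in\mathcal M\text{ and }1<r\le s.$$

*(iii) For every $G\in\mathcal M$ there is $\delta>0$ such that*
$$d_r(G,G')\ge\delta\qquad\text{for all }G'\in\mathcal M\text{ and }1<r<\rho(G',C).$$

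*Without regularity, (i) still implies (ii), and (ii) is still equivalent to (iii).*

*Remark 1.* Condition (ii) involves only the transfer functions. Condition (iii) expresses the balance between instability and information. If the controller for $G$ fails on $G'$, then the two plants must be distinguishable at every growth rate below that of the instability.

*Remark 2.* Necessity holds plant by plant. Suppose that $\mu$ maps $l_2$ disturbances to $l_2$ trajectories for every $G'\in\mathcal M$, and has gain $\gamma\ge1$ for one $G$. The proof shows that (ii) and (iii) hold at that $G$, with $\delta=1/(3g\gamma)$.

*Proof that (i) implies (iii).* Let $1<r<\rho=\rho(G',C)$. Choose $\lambda_0$ with $|\lambda_0|=1/\rho$ and $\eta\ne0$ with $[G';C](\lambda_0)\eta=0$. Put $\xi^-_t=\operatorname{Re}(\lambda_0^{-t}\eta)$ for $t<0$ and $\xi_t^-=0$ for $t\ge0$, with $\eta$ scaled so that $\xi^-\ne0$. Both $G'\xi^-$ and $C\xi^-$ vanish for $t<0$.

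Let $\xi^+\in l_2$ be the closed loop trajectory of $G'$ for the $l_2$ disturbance $-G'\xi^-$, and put $\xi=\xi^-+\xi^+$. The norm
$$\|\xi\|_{(r)}^2=\sum_{t\in\mathbb Z}r^{-2t}|\xi_t|^2$$
is finite. Since $G'\xi=0$, Parseval's formula on $|\lambda|=1/r$ and (3) give $\|G\xi\|_{(r)}\le d_r\|\xi\|_{(r)}$. Since $C\xi$ vanishes for $t<0$ and $[G;C]^{-1}$ is causal,
$$\|\xi^-\|_{(r)}\le g\,d_r\|\xi\|_{(r)}.$$
Square (2) for $\xi^+$, multiply by $r^{-2t}$ and sum over $t$. This gives
$$\|\xi^+\|_{(r)}\le\gamma\|G\xi^+\|_{(r)}\le\gamma(1+g)\,d_r\|\xi\|_{(r)}.$$
Adding the two bounds gives $1\le3g\gamma\,d_r$. $\Box$

*Proof that (ii) and (iii) are equivalent.* By (4), condition (ii) with $s=\rho(G',C)$ gives (iii) with $\delta=1/(g\kappa)$.

Assume (iii), and from now on take $\delta\le1/(2g)$. Suppose that $d_r(G,G')<\delta$, so that $r\ge\rho(G',C)$. The inequality $|\eta|\le g(|G\eta|+|C\eta|)$ gives
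$$|\eta|\le2g\,|C(\lambda)\eta|\qquad\text{for }|\lambda|=1/r,\ \eta\in\ker G'(\lambda).\tag{6}$$
Thus $[G';C]$ is invertible on the closed disc $|\lambda|\le1/r$. Put $H=[G';C]^{-1}[0;I]$. Then $|GH|\le2g\,d_r$ on the boundary of this disc, and hence inside. Every $\eta\in\ker G'(\lambda)$ equals $HC\eta$, so (3) gives $d_s\le2g^2d_r$ for $s\ge r$. Since $d_s\le1$ always, (ii) holds with $\kappa=\max\{2g^2,1/\delta\}$. $\Box$

For the rest of the section, $\mathcal M$ is regular and satisfies (iii). The signs $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $\mathcal M$. We need two constructions.

The first generates motions. For each choice of $p+1$ columns of $G'$, Cramer's rule gives a null vector of $G'$ whose entries are signed $p\times p$ minors or zeros. Let $V$ be the matrix with these vectors as columns. Then $G'V=0$, and the entries of $V$ are bounded by one on the unit disc. Let $\omega(\lambda)$ be the largest modulus of a minor. The Cauchy–Binet formula gives $\omega\gtrsim\sigma_{\min}(G')^p$. Using the $m$ columns of $V$ built around the largest minor, we see that
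$$\text{every }\eta\in\ker G'(\lambda)\text{ equals }V(\lambda)q\text{ for some }q\text{ with }|q|\le|\eta|/\omega(\lambda).\tag{7}$$

The second continues motions. Suppose that $|[G';C]^{-1}|\le c$ for $|\lambda|\le1/r$, where $c,r\ge1$. Continue a motion of $G'$ after time $\tau$ by the rule $(C\xi)_t=0$. The new part of $\xi$ is $-[G';C]^{-1}f$, where $f$ is the part after time $\tau$ of $[G';C]$ applied to the old part. Since $\|f\|\le\sqrt2\|\xi\|_\tau$, Parseval's formula on $|\lambda|=1/r$ gives
$$\|\xi\|_t\le3c\,r^{t-\tau}\|\xi\|_\tau\qquad\text{for }t\ge\tau.\tag{8}$$

For $c\ge1$ and $h\in\{1,2,\ldots,\infty\}$, call $G'$ *$(c,h)$-slow* if $|G'^y(0)^{-1}|\le c$ and every motion on an interval $[0,\tau]$ has a continuation with
$$\|\xi\|_t\le c\,e^{(t-\tau)/h}\|\xi\|_\tau\qquad\text{for }t\ge\tau.$$
By (8), every $G'$ is $(3g',\infty)$-slow. A plant that is $(c,h)$-slow for all finite $h$ is $(c,\infty)$-slow, as one sees by taking a pointwise limit of continuations.

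The next lemma says that, on every time scale, either $G'$ is easy to control or it is easy to distinguish from $G$.

**Lemma 5.** *Every $G\in\mathcal M$ has an integer $\ell\ge g$, called its level, with the following property. If $G'\in\mathcal M$ is not $(\ell,h)$-slow and $h<\infty$, then $G'$ has a motion $\psi$ with $\|\psi\|\le1$ and $\|G\psi\|_{\ell h}\ge1/\ell$.*

*Proof.* Let $r$ be the radius that regularity provides for $G'$ and $h$.

Suppose first that $d_r(G,G')<\delta$. On $|\lambda|=1/r$, any vector $\zeta$ is within distance $|G'\zeta|/\alpha$ of $\ker G'$. Hence (6) gives $|[G';C]^{-1}|\le5g/\alpha$ on this circle. The inverse is analytic inside, so the bound holds there too. By (8) and evaluation at $\lambda=0$, the plant $G'$ is $(15g/\alpha,h)$-slow. This case is excluded by taking $\ell\ge15g/\alpha$.

Otherwise, (3) and (7) give $\lambda_0$ and $q$ with $|\lambda_0|=1/r$, $|q|\lesssim1$ and $|G(\lambda_0)V(\lambda_0)q|\ge\delta/g$. The complex motion
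$$\psi(\lambda)=V(\lambda)q\,\frac{\sqrt{1-|\lambda_0|^2}}{1-\bar\lambda_0\lambda}$$
has $\|\psi\|\lesssim1$. Evaluate $G\psi$ at $\lambda_0$, split the series after time $\ell h$ and apply the Cauchy–Schwarz inequality:
$$\delta/g\le\|G\psi\|_{\ell h}+r^{-\ell h}\|\psi\|\le\|G\psi\|_{\ell h}+e^{-\alpha\ell}\|\psi\|.$$
For $\ell$ large enough, independently of $G'$ and $h$, a multiple of the real or imaginary part of $\psi$ has the required properties. $\Box$

Instabilities that are very fast compared to one time step need a separate argument, given in the appendix.

**Lemma 6.** *There are constants $L\ge2e$, $K\ge1$ and a non-decreasing integer valued function $T$, depending only on $\mathcal M$, with the following property. Let $G'\in\mathcal M$ be $(c,1)$-slow. Then every motion of norm one on $[0,t_0]$ has a continuation $\xi^0=(y^0,u^0)=\varphi+\pi$, where $\varphi$ and $\pi$ are motions, such that with*
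$$b_{t_0}=1,\qquad b_t=\max\{Lb_{t-1},|y_t^0|\},\qquad t_1=t_0+T(c),$$
*we have*
$$\|\xi^0\|_t\le Kb_t\ \ (t_0\le t\le t_1),\qquad\|\varphi\|_{t_1}\le b_{t_1}/c,\qquad\|\pi\|\le Kb_{t_1}.$$

*Proof that (iii) implies (i).* We verify the condition of Theorem 2. Fix $G'\in\mathcal M$ and a motion on $[0,t_0]$. By scaling we may assume that its norm is one. We first bring the motion to rest under a growing budget $b_t$, and then add probing signals that produce evidence in proportion to the budget. No constant below depends on $G'$ or on the motion.

*Step 1: the budget.* Let $j_0\ge0$ be the least integer such that $G'$ is $(2^{j_0},1)$-slow. For $j\ge j_0$, let $h_j$ be the largest $h$ such that $G'$ is $(2^j,h)$-slow. The sequence $h_j$ is non-decreasing and eventually infinite.

Apply Lemma 6 with $c=2^{j_0}$, and call each time step in $(t_0,t_1]$ a *block*. After $t_1$, keep $\pi$ but redefine $\varphi$ in stages $j=j_0,j_0+1,\ldots$ Stage $j$ starts after a time $\tau$ at which $\|\varphi\|_\tau\le2^{-j}b_\tau$, and it uses the $(2^j,h_j)$-slow continuation of $\varphi$. If $h_j<\infty$, the stage consists of $j+1$ blocks of length $h_j$. If $h_j=\infty$, it is one infinite block and is the last stage. On each of these blocks, $b_t$ is constant and equal to $L$ times its previous value.

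In the $i$th block of the stage, $\|\varphi\|_t\le e^ib_\tau\le2^{-i}b_t$. Hence the next stage starts as required. Altogether, $\xi^0=\varphi+\pi$ satisfies $\|\xi^0\|_t\le(K+1)b_t$ for all $t\ge t_0$.

*Step 2: growth of the budget.* For each $\ell\ge1$, group the finite blocks into consecutive *$\ell$-windows* of $3\ell$ blocks. The remaining blocks form a last, infinite window.

Consider any continuation $\xi$ with
$$\|\xi-\xi^0\|_t\le b_{t-1}\qquad\text{for }t>t_0.\tag{9}$$
Then $\|\xi\|_t\le(K+2)b_t$. If $G$ has level $\ell$, (1) gives
$$|y_t^0|\le b_{t-1}+\ell\big(\|G\xi\|_t+(K+2)b_{t-1}\big).$$
This bounds the growth of $b_t$ over one block up to time $t_1$. After $t_1$, the growth per block is $L$. Iterating, we find $B_\ell\ge1$, depending only on $\mathcal M$ and $\ell$, such that in an $\ell$-window starting after time $\tau$,
$$b_t\le B_\ell\,(b_\tau+\|G\xi\|_t).\tag{10}$$

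*Step 3: probing.* Put $\epsilon_1=1/4$ and $\epsilon_{\ell+1}=\epsilon_\ell/(8\ell B_\ell)$. For each level $\ell$ that occurs, apply Lemma 7 to the plants of that level, with $K+2$ in place of $K$ and with the constant
$$\Lambda_\ell=\max\{B_\ell,\ 4\ell/\epsilon_\ell,\ T(2\ell)+\ell^2\}.$$
The resulting schedule assigns a plant $G$ of level $\ell$ to each finite $\ell$-window $(\tau,\tau']$. Call the window *active* in either of two cases:

- it starts with a block in $(t_0,t_1]$, and $G'$ is not $(\ell,1)$-slow;
- it starts in a stage $j$ with $2^j\ge\ell$.

If $G'$ is $(\ell,1)$-slow, then $2^{j_0}\le2\ell$ and $t_1-t_0\le T(2\ell)$. The stages with $2^j<\ell$ contain at most $\ell^2$ blocks. So at most $\Lambda_\ell$ finite $\ell$-windows are inactive.

For an active window, Lemma 5 applies with $h=1$ in the first case and $h=h_j+1$ in the second. The window contains at least $\ell h+1$ time steps. By delay and scaling, we obtain a motion $\psi$ that vanishes up to time $\tau$ and satisfies
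$$\|\psi\|\le\epsilon_\ell b_\tau,\qquad\|G\psi\|_{\tau'}\ge\epsilon_\ell b_\tau/\ell.$$

There are finitely many active windows in total. Add their probes $\pm\psi$ to $\xi^0$ in order of increasing level, and within each level in order of time. By the triangle inequality, each sign can be chosen so that the sum $\xi'$ obtained so far satisfies $\|G\xi'\|_{\tau'}\ge\|G\psi\|_{\tau'}$. Call the final result $\xi$.

The budget at least doubles from one window to the next. Hence the probes of level $\ell$ have total norm at most $2\epsilon_\ell b_{t-1}$ on $[0,t]$, and (9) holds.

*Step 4: conclusion.* Consider an active $\ell$-window $(\tau,\tau']$ and its plant $G$. Later probes of level $\ell$ vanish up to time $\tau'$. Probes of higher level have total norm at most $4\epsilon_{\ell+1}b_{\tau'}$ there. Therefore, by (10),
$$\frac{\epsilon_\ell}{\ell}b_\tau\le\|G\xi\|_{\tau'}+4\epsilon_{\ell+1}b_{\tau'}\le\|G\xi\|_{\tau'}+\frac{\epsilon_\ell}{2\ell}\big(b_\tau+\|G\xi\|_{\tau'}\big).$$
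This gives $b_\tau\le\Lambda_\ell\|G\xi\|_{\tau'}$. Together with (10) and the count of inactive windows, it verifies the hypotheses of Lemma 7 at every level. Since $b_{t_0}=1$, the lemma gives (5), with $\Gamma$ independent of $G'$ and of the motion. $\Box$

## 7. Conclusions

Theorem 2 shows that finite gain adaptive control is equivalent to an open loop steering problem without disturbances. Theorem 4 solves that problem for regular sets by a maximum principle involving only two plants at a time. Large unknown poles and near cancellations of unstable poles turn out to be violations of the same principle.

The results concern existence. The controller is not meant for implementation, and the gains given by the proof are very large. Regularity is used only for sufficiency, and we do not know whether it can be removed.

## 8. Appendix: Scheduling, fast instabilities and regularity

**Lemma 7.** *Given a non-empty set of plants $\mathcal M$, a constant $K\ge1$ and a function $\Lambda:\mathcal M\to[1,\infty)$, there are a schedule $G_1,G_2,\ldots\in\mathcal M$ and a function $\Gamma_0:\mathcal M\to[1,\infty)$ with the following property.*

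*Let the times after $\tau_0$ be divided into intervals $(\tau_{k-1},\tau_k]$, where a last interval, if there is one, is infinite. Let $b_t$ be non-decreasing with $\|\xi\|_t\le Kb_t$. Suppose that for every $G\in\mathcal M$:*

*(a) $b_t\le\Lambda(G)(b_{\tau_{k-1}}+\|G\xi\|_t)$ for all $k$ and all $t$ in interval $k$;*

*(b) $b_{\tau_{k-1}}\le\Lambda(G)\|G\xi\|_{\tau_k}$ for all but at most $\Lambda(G)$ of the finite intervals with $G_k=G$.*

*Then $\|\xi\|_t\le\Gamma_0(G)(b_{\tau_0}+\|G\xi\|_t)$ for all $G\in\mathcal M$ and $t\ge\tau_0$.*

*Proof.* Around each $H\in\mathcal M$, take the open ball of radius $1/(4K\Lambda(H)^2)$. Since $\mathcal A$ is separable, countably many of these balls cover $\mathcal M$. List their centres as $H_1,H_2,\ldots$, with repetitions if necessary. Put $G_k=H_i$ when $k$ is an odd multiple of $2^{i-1}$.

Let $G$ lie in the ball around $H=H_i$. If $G_k=H$ and the inequality in (b) holds, then (a) gives
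$$b_{\tau_k}\le2\Lambda(H)^2\|H\xi\|_{\tau_k}\le2\Lambda(H)^2\|G\xi\|_{\tau_k}+b_{\tau_k}/2.$$
Hence $b_{\tau_k}\le4\Lambda(H)^2\|G\xi\|_{\tau_k}$.

Such an index $k$ occurs among any $N=2^i\lceil\Lambda(H)+1\rceil$ consecutive finite intervals. From any time $t$, at most $N+1$ applications of (a) therefore lead back to such a $\tau_k$ or to $\tau_0$. We may take $\Gamma_0(G)=4K\Lambda(H)^2(2\Lambda(G))^{N+1}$. $\Box$

*Proof of Lemma 6.* Fix once and for all a plant $G_*\in\mathcal M$, with controller $C_*$ and constant $g_*$. Put $\rho=\rho(G',C_*)$. A large number $R\ge2$, depending only on $\mathcal M$, is fixed in steps 2 and 3. The factors hidden in $\lesssim$ do not depend on $R$. Let $L=\max\{8R,\,2(1+g_*)\}$.

*Step 1: the motion $\varphi$.* By Hadamard's inequality, $f=\det[G';C_*]$ and all cofactors of $[G';C_*]$ are bounded by one on the unit disc. Moreover $|f(0)|\ge1/\theta$, where $\theta=c^pg_*^m$. The Schwarz–Pick lemma gives $\rho\le\theta$. Harnack's inequality for $-\log|f|$ on $|\lambda|<1/\rho$ gives $|f|\ge\theta^{-3}$ for $|\lambda|\le1/(2\rho)$.

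Continue the given motion by the rule $(C_*\varphi)_t=0$, and write $y^\varphi$ for its output. Then
$$\|\varphi\|_t\lesssim\theta^3(2\rho)^{t-t_0},\qquad\|\varphi\|_t\le(1+g_*)\big(\|\varphi\|_{t-1}+|y^\varphi_t|\big).\tag{11}$$
The first bound is (8). The second follows by solving $(C_*\varphi)_t=0$ for the input.

If $\rho\le2R$, take $\pi=0$. The second bound gives $\|\varphi\|_t\le2(1+g_*)b_t$ by induction. The first gives $\|\varphi\|_t\lesssim\theta^32^{t_0-t}b_t$. This proves the lemma in that case, so assume that $\rho>2R$.

*Step 2: the output can follow fast inputs.* Write $V=\sum_kV_k\lambda^k$, and let $V^y$ denote the first $p$ rows. All entries of all $V_k$ are bounded by one. Regularity with $h=1$ gives a circle in $|\lambda|\le e^{-\alpha}$ on which $\omega\gtrsim1$. Hence there is $n\ge1$, depending only on $\mathcal M$, such that some entry of $V_0,\ldots,V_n$ has modulus $\gtrsim1$.

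Let $v(r)$ be the largest modulus of an entry of $V_kr^{-k}$ with $k\le n$. Define $v^y(r)$ in the same way from $V^y$. For $r\ge R$,
$$v(r)\gtrsim r^{-n},\qquad\sum_{k>n}r^{-k}\lesssim v(r)/R.\tag{12}$$
We claim that, for $R$ large enough,
$$v^y(s)\gtrsim v(s)\qquad\text{for }R\le s\le8\rho.\tag{13}$$

First let $s\le\rho/2$. Take the Taylor polynomial of degree $n$ of an entry that attains $v(s)$. Choose $r\in[s,2s)$ so that $1/r$ differs by at least $1/((4n+4)s)$ from the modulus of each of its roots $\lambda_i$. On $|\lambda|=1/r$, we then have $|\lambda-\lambda_i|\gtrsim|\lambda|+|\lambda_i|$, so the polynomial has modulus $\gtrsim v(s)$. By (12), $\omega(\lambda)\gtrsim v(s)$ on this circle when $R$ is large.

Since $r<\rho$, condition (iii) gives a point on the circle and a unit vector $\eta=(\eta^y,\eta^u)\in\ker G'(\lambda)$ with $|G_*(\lambda)\eta|\gtrsim1$. The Schwarz lemma and $G_*^u(0)=0$ give $|G_*(\lambda)\eta|\le|\eta^y|+2/R$. Hence $|\eta^y|\gtrsim1$, and (7) gives $|V^y(\lambda)|\gtrsim v(s)$. Discarding the tail by (12) proves (13) for $s\le\rho/2$. For the remaining $s$, use $v^y(s)\ge16^{-n}v^y(\rho/2)$ and $v(s)\le v(\rho/2)$.

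*Step 3: the motion $\pi$.* Choose an integer $J$ with $r_0=2^JR\in[4\rho,8\rho)$. Let $t'>t_0+n$ be a time to be fixed in step 4, and put $t''=t'+J$. Up to time $t'$, let $\varphi$ be as in step 1. After $t'$, use its $(c,1)$-slow continuation.

Define an envelope by $a_t=r_0^{t-t_0-n}$ for $t_0<t\le t'$. After $t'$, halve the ratio $r_t=a_t/a_{t-1}$ at each step, so that $r_{t''}=R$. Put $a_t=0$ outside $(t_0,t'']$. For $t_0+n<t\le t''$,
$$a_{t-k}\le a_tr_t^{-k}\quad(k\ge0),\qquad a_{t-k}\ge2^{-n^2}a_tr_t^{-k}\quad(0\le k\le n).$$
Let $\pi=Vq$ with $q_t=a_ts_t$, where the entries of the vectors $s_t$ lie in $[-1,1]$.

To choose them we use the Lovász local lemma (Alon and Spencer, 2016): if each of finitely many events has probability at most $\varepsilon$ and is mutually independent of all but at most $D$ of the others, and $e\varepsilon(D+1)\le1$, then with positive probability none of them occurs.

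Take the entries independent and uniform. For $t_0+n<t\le t''$, consider the event
$$\Big|y_t^\varphi+\sum_{k=0}^nV_k^yq_{t-k}\Big|<\frac{2^{-n^2}a_tv^y(r_t)}{6n+3}.$$
One random entry enters the left side with a coefficient of modulus at least $2^{-n^2}a_tv^y(r_t)$. So the event has probability at most $1/(6n+3)$. It shares variables with at most $2n$ other events. We can therefore fix the $s_t$ so that none of the events occurs. By (12) and (13), for $R$ large,
$$b_t\ge|y^0_t|\gtrsim a_tv(r_t)\gtrsim|\pi_t|\qquad\text{for }t_0+n<t\le t''.\tag{14}$$

*Step 4: the bounds.* For $t_0<t\le t_0+n$, we have $|\pi_t|\lesssim1\le b_t$. Also $\|\pi\|\lesssim a_{t''}\lesssim R^nb_{t''}$ by (12) and (14). Since $b_t$ grows geometrically, $\|\pi\|_t\lesssim R^nb_t$ for all $t\ge t_0$. For $t\le t'$, the inequality $|y^\varphi_t|\le b_t+|\pi_t|$ and the second bound in (11) give $\|\varphi\|_t\lesssim b_t$ by induction.

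By (12) and (14), $b_{t'}\gtrsim r_0^{t'-t_0-2n}$. Since $2\rho\le r_0/2$ and $r_0\le8\theta$, the first bound in (11) gives
$$\|\varphi\|_{t'}\lesssim\theta^{2n+3}\,2^{t_0-t'}\,b_{t'}.$$
The hidden factor does not depend on $t'$. We can thus fix $t'-t_0$ in advance, as a function of $c$, so that $\|\varphi\|_{t'}\le b_{t'}/c^2$. Then, for $t\ge t'$,
$$\|\varphi\|_t\le c\,e^{t-t'}\|\varphi\|_{t'}\le b_t/c.$$
Finally, $J\le\log_2(8\theta)$, so $t''-t_0$ is bounded in terms of $c$. The conclusions of the lemma hold for every $t_1\ge t''$. $\Box$

*Proof of Proposition 1.* In case (a), $\sigma_{\min}(G)\ge1/\beta$ on the whole disc.

In case (b), we use the normalized left coprime factorization (Zhou et al., 1996). It represents $P_0$ by a stable rational $G_0$, of degree at most $n$ and full row rank on the closed disc, with $G_0G_0^*=I$ on the unit circle. In a minimal realization with controllability Gramian $I$, the system matrix has orthonormal rows. Completing it to an orthogonal matrix extends $G_0$ to a square inner function $\Theta$ of degree at most $n$. Thus
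$$\sigma_{\min}(G_0(\lambda))\ge\sigma_{\min}(\Theta(\lambda))\ge|\det\Theta(\lambda)|,$$
and $\det\Theta$ is a Blaschke product with at most $n$ zeros $\lambda_i$.

The interval $[e^{-1/h},e^{-1/(2h)}]$ has length at least $1/(6h)$. Choose $|\lambda|$ in it so that $x_i=\big||\lambda|-|\lambda_i|\big|\ge1/(12(n+1)h)$ for all $i$. On this circle,
$$\left|\frac{\lambda-\lambda_i}{1-\bar\lambda_i\lambda}\right|\ge\frac{x_i}{1-|\lambda||\lambda_i|}\ge\frac{x_i}{2/h+x_i}\ge\frac1{24n+25}.$$
The plant $P_0+\Delta$ is represented by
$$G=\frac{G_0U}{1+\beta},\qquad U=\begin{bmatrix}I&-\Delta\\0&I\end{bmatrix},\qquad\|U\|,\|U^{-1}\|\le1+\beta.$$
Regularity follows with $\alpha=(24n+25)^{-n}(1+\beta)^{-2}/2$. $\Box$
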